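\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\ub}[1]{\overline{#1}}
\newcommand{\geo}[1]{\mathtt{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Sharp worst-case perimeter bounds for convex equilateral small polygons in normed planes of pinched curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a normed plane, a polygon of unit diameter is called small. In the Euclidean plane, Bingane and Audet found convex equilateral small $n$-gons, $n=2^s$, whose perimeters miss Reinhardt's upper bound by about $\pi^4/n^4$. We determine how far this estimate can be improved if it is to survive a perturbation of the norm. For norms whose unit circles are $C^2$ with curvature between two given positive constants, the analogue of Reinhardt's bound is attained up to $O(1/n^4)$. For even $n$, this is the exact order of the worst case over any sufficiently small $C^2$-neighborhood of the Euclidean norm, where the worst norm may depend on $n$. The constant tends to $\pi^4/2$ as the neighborhood shrinks. If the norm has a mirror symmetry and the polygons must share it, with two vertices on the axis, the constant becomes $\pi^4$. In that setting a single generic norm close to the Euclidean one nearly attains it for infinitely many powers of two.
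\end{abstract}

\section{Introduction}
Let the plane be equipped with a norm, in which all lengths are measured. A polygon is \emph{small} if its two farthest vertices are at distance one, and \emph{equilateral} if its sides have a common length. Convex polygons may have flat angles. For the Euclidean norm, the work of Reinhardt~\cite{reinhardt}, Vincze~\cite{vincze} and Datta~\cite{datta} shows that
\begin{itemize}
\item no convex small $n$-gon has perimeter larger than $2n\sin\frac{\pi}{2n}$;
\item equilateral polygons reach this value when $n$ is not a power of $2$;
\item no convex small $n$-gon reaches it when $n=2^s$.
\end{itemize}

For $n=2^s$, the best equilateral octagon was found by Audet, Hansen, Messine and Perron~\cite{ahmp}. Mossinghoff~\cite{mossinghoff} gave convex equilateral small $n$-gons whose gap to the upper bound is asymptotic to $3\pi^4/n^4$. Bingane and Audet~\cite{ba} reduced the gap to $\pi^4/n^4+O(1/n^5)$ with polygons $\geo{A}_n$ that are symmetric about a line through two vertices, and they suggested that another family could do better. We know of no later asymptotic improvement in the literature. Ayala Hoffmann and Ayala Coppola~\cite{ayala} have shown that $\geo{A}_{16}$, $\geo{A}_{32}$ and $\geo{A}_{64}$ are strict local maxima.

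More is known when the sides may differ. Bingane~\cite{bingane} obtained a gap $O(1/n^8)$, and Xue, Lian, Wang and Zhang~\cite{xue} a gap smaller than any power of $1/n$. Mulansky and Potschka~\cite{mp} computed candidates for the optimum, and Guo and Luo~\cite{gl} gave computer-assisted solutions for $n=16,32,64$.

The asymptotic constructions above rest on exact trigonometric identities. This paper asks what can be achieved using only the curvature of the unit circle. In that form the question has a sharp answer: the exponent of Bingane and Audet cannot be improved, their constant can be halved and no more, and halving it requires giving up their symmetry.

Identify a norm with the $\pi$-periodic function $g$ given by $\|re^{i\theta}\|=rg(\theta)$. For $\Lambda>1$, let
\[
\mathcal N_\Lambda:=\{g\in C^2(\mathbb R/\pi\Z):\ \Lambda^{-1}<g+g''<\Lambda\}.
\]
Norms whose unit circles are $C^2$ with curvature between two given positive constants all lie in one class $\mathcal N_\Lambda$. As $\Lambda\to1$, these classes shrink in $C^2$ to the Euclidean norm $g=1$.

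Let $\ell_n^*(g)$ be the maximal perimeter of a convex equilateral small $n$-gon. Let $\ub L_n(g)$ be half the maximal perimeter of a convex equilateral $2n$-gon that is inscribed in the unit circle and symmetric about the origin. Then $\ell_n^*(g)\le\ub L_n(g)$ by Lemma~\ref{lem:loss} below, and $\ub L_n(1)=2n\sin\frac{\pi}{2n}$. So $\ub L_n(g)$ is Reinhardt's bound for equilateral polygons in the norm $g$.

\begin{theorem}\label{thm:main}
Let $G_n(\Lambda):=\sup\{\ub L_n(g)-\ell_n^*(g):g\in\mathcal N_\Lambda\}$. There are finite constants $K(\Lambda)$, with $K(\Lambda)\to1$ as $\Lambda\to1$, such that for every $\Lambda>1$
\[
G_n(\Lambda)\le (K(\Lambda)+o(1))\,\frac{\pi^4}{2n^4}\qquad\text{as $n\to\infty$,}
\]
and
\[
G_n(\Lambda)\ge (1-o(1))\,\frac{\pi^4}{2n^4}\qquad\text{as $n\to\infty$ through even values.}
\]
\end{theorem}

The norms that give the lower bound depend on $n$. For polygons with the symmetry of $\geo{A}_n$, one norm serves for infinitely many $n$. Let $\mathcal S_\Lambda$ be the set of even functions in $\mathcal N_\Lambda$, with the $C^2$ topology. These are the norms that are symmetric in the coordinate axes. For even $n$, call an $n$-gon \emph{axial} if it is symmetric about a vertical line through two of its vertices. Define $\ell_n^{a}(g)$ and $\ub L_n^{a}(g)$ as above, using only axial $n$-gons and axial $2n$-gons. Again $\ell_n^{a}(g)\le\ub L_n^{a}(g)$ and $\ub L_n^{a}(1)=2n\sin\frac{\pi}{2n}$.

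\begin{theorem}\label{thm:axial}
Let $\delta>0$. If $\Lambda>1$ is close enough to $1$, then
\begin{itemize}
\item[(a)] every $g\in\mathcal S_\Lambda$ satisfies $\ub L_n^{a}(g)-\ell_n^{a}(g)\le(1+\delta)\pi^4/n^4$ for all large $n=2^s$;
\item[(b)] every $g$ in a dense $G_\delta$ subset of $\mathcal S_\Lambda$ satisfies $\ub L_n^{a}(g)-\ell_n^{a}(g)>(1-\delta)\pi^4/n^4$ for infinitely many $n=2^s$.
\end{itemize}
\end{theorem}

Neither theorem gives a lower bound for the Euclidean norm itself. That norm is far from the worst case: Proposition~\ref{prop:euclid} shows that its gap is smaller than any power of $1/n$.

The constants arise as follows. The gap is governed by the smallest signed sum of $n$ consecutive sides of an inscribed equilateral $2n$-gon. In the regular $2n$-gon, the horizontal components of the nearly horizontal sides differ by almost exact multiples of $(\pi/n)^3$. A $C^2$-small change of the norm cannot remove this mesh, but it can move all the other sides onto it. Parity then keeps every signed sum away from zero. A Fourier argument shows that nothing worse can happen.

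Section~\ref{sec:ngon} relates perimeters to signed sums. Theorems~\ref{thm:main} and~\ref{thm:axial} are proved in Sections~\ref{sec:main} and~\ref{sec:axial}. Section~\ref{sec:euclid} treats the Euclidean norm, and Section~\ref{sec:conclusion} lists what remains open.

\section{Perimeters of convex equilateral small polygons in a normed plane}\label{sec:ngon}
We identify the plane with $\mathbb C$, write $|x|$ and $x\cdot y$ for the Euclidean norm and inner product, and write $L(\geo P)$ for the perimeter of $\geo P$. Put
\[
h:=\pi/n.
\]
Unless stated otherwise, $g\in\mathcal N_\Lambda$, the integer $n$ is large, and sums over $j$ run over $0\le j<n$. Constants in $O(\cdot)$ and $\asymp$ depend only on an upper bound for $\Lambda$.

We also need to follow leading constants. We write $A\lesssim B$ if $A\le KB$, where $K=K(\Lambda,n)$ is $O(1)$ \emph{and tends to $1$ as $(\Lambda,n)\to(1,\infty)$}. We write $A\approx B$ if $A\lesssim B$ and $B\lesssim A$.

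\subsection*{The unit circle}
Integration by parts gives
\[
2g(\theta)=\int_0^\pi(g+g'')(\theta+t)\sin t\,dt,\qquad 2g'(\theta)=-\int_0^\pi(g+g'')(\theta+t)\cos t\,dt,
\]
so $g\approx1$ and $|g'|\le(\Lambda-\Lambda^{-1})/2$. The gradient of the norm at a point of argument $\theta$ is $p(\theta):=(g+ig')e^{i\theta}$, and $p'=(g+g'')ie^{i\theta}$. Thus $|p|\approx1$, $(\arg p)'\approx1$ and $p(\theta+\pi)=-p(\theta)$. With $\nu:=ip$, this gives
\begin{equation}\label{eq:sin}
p(\beta)\cdot\nu(\alpha)=-p(\alpha)\cdot\nu(\beta)\approx\sin(\beta-\alpha)\qquad(0\le\beta-\alpha\le\pi).
\end{equation}
The identity $g(\theta)-p(\alpha)\cdot e^{i\theta}=\int_\alpha^\theta(g+g'')(t)\sin(\theta-t)\,dt$ gives
\begin{equation}\label{eq:cos}
\|x\|-p(\alpha)\cdot x\approx|x|\,(1-\cos(\arg x-\alpha)).
\end{equation}

The unit circle $\Gamma$ is the curve $e^{i\theta}/g(\theta)$. Its velocity is $\nu/g^2$, so its curvature is $\approx1$. Parametrize it counterclockwise by arc length in the norm, as $\gamma(s)$, with $\gamma(0)$ on the negative imaginary axis. Its half-length $\omega$ satisfies $\omega\approx\pi$.

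By~\eqref{eq:sin}, the chord length $\|\gamma(s')-\gamma(s)\|$ is strictly increasing in $s'$ and strictly decreasing in $s$ for $0<s'-s<\omega$. By~\eqref{eq:cos}, its partial derivatives are $\pm1+O(h^2)$ when $s'-s=O(h)$. For $0<b\le2$, let $T_b(s)\in(s,s+\omega]$ be the value of $s'$ for which the chord has length $b$. Then $T_b(s)$ is continuous and strictly increasing in $s$ and in $b$. Both of its partial derivatives are $1+O(h^2)$ when $b=O(h)$.

\subsection*{Zonogons and codes}
A \emph{zonogon} is a convex $2n$-gon with counterclockwise vertices $q_j$ satisfying $q_{j+n}=-q_j$. Its sides are the vectors $a_j=q_{j+1}-q_j$. A \emph{code} is a vector $\eps=(\eps_0,\dots,\eps_{n-1})\in\{-1,1\}^n$.

We use a standard correspondence; see~\cite{mp} and~\cite[Section~3]{gl}. If $\geo P$ is a convex equilateral $n$-gon, then its sides and their opposites, sorted by argument, are the sides of the zonogon $\geo P-\geo P$. The sides of $\geo P$ are the vectors $\eps_ja_j$ for some code, so $\sum\eps_ja_j=0$, and the diameter of $\geo P$ is $\max\|q_j\|$. Conversely, if a zonogon $\geo Q$ and a code satisfy $\sum\eps_ja_j=0$, then the vectors $\eps_ja_j$, sorted by argument, form a convex $n$-gon $\geo P$ with $\geo P-\geo P=\geo Q$.

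For each $\tau$, exactly one number $c=c(\tau)$ makes the $n$th iterate of $T_c$ send $\tau$ to $\tau+\omega$, and it is continuous in $\tau$. So there is a unique inscribed equilateral zonogon $\geo R(\tau)$ with first vertex $\gamma(\tau)$; compare~\cite[Section~7.2]{msw}. Write $z_j=\gamma(s_j)$ for its vertices and $e_j$ for its sides, and put
\[
E=E(\tau,\eps):=\sum\eps_je_j.
\]
We have $\ub L_n=n\max_\tau c(\tau)$ and $s_{j+1}-s_j=c+O(h^3)$. Hence $c\approx h$, and the exterior angles of $\geo R(\tau)$ are $\approx h$. If $g$ is even, uniqueness shows that $\geo R(0)$ is symmetric in both axes. In that case $e_{n-1-j}=-\overline{e_j}$ and $\ub L_n^{a}=nc(0)$.

\begin{lemma}\label{lem:equalize}
Let $0<b\le2c(\tau)$ and $\Delta:=n(c(\tau)-b)$. Let $\geo W$ be an inscribed zonogon with first vertex $\gamma(\tau)$ and sides $f_j$, and write $\|f_j\|=b+d_j$.
\begin{itemize}
\item[(a)] If all $d_j\ge0$, then $\sum d_j\lesssim\Delta$.
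\item[(b)] If all $d_j=O(h)$, then $\Delta=\sum(1+O(h))d_j$ and $\sum|f_j-e_j|=O(\sum|d_j|)$.
\end{itemize}
\end{lemma}

\begin{proof}
Write the vertices of $\geo W$ as $\gamma(s_j+t_j)$, with $t_0=t_n=0$, and put $u_j:=s_{j+1}+t_{j+1}-T_b(s_j+t_j)$. Since $s_{j+1}=T_c(s_j)$,
\[
t_{j+1}=(1+O(h^2))\,t_j+u_j-(1+O(h^2))(c-b).
\]
Iterating from $t_0=0$ to $t_n=0$ gives $\Delta=\sum(1+O(h))u_j$. The recurrence then shows that $\max|t_j|$ and $\sum|t_{j+1}-t_j|$ are $O(\sum|u_j|)$.

In case (a), monotonicity of chords and the triangle inequality give $u_j\ge d_j\ge0$. In case (b), $u_j=(1+O(h^2))d_j$. Finally $f_j-e_j=O(|t_{j+1}-t_j|+h|t_j|)$, because $\gamma'$ and $\gamma''$ are $O(1)$.
\end{proof}

For a zonogon whose sides have arguments $\dots\le\theta_j\le\theta_{j+1}\le\cdots$, define the \emph{inner normal} at vertex $j$ by $\nu_j:=\nu(\frac12(\theta_{j-1}+\theta_j))$. For $r_j,r_{j+1}\ge0$, formula~\eqref{eq:sin} shows that the left side of
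\begin{equation}\label{eq:push}
p(\theta_j)\cdot(r_j\nu_j-r_{j+1}\nu_{j+1})\approx\tfrac h2(r_j+r_{j+1})
\end{equation}
is always nonnegative, and that \eqref{eq:push} holds when the exterior angles are $\approx h$.

The next two lemmas say that a signed sum $E$ costs about $h|E|/2$ in perimeter.

\begin{lemma}\label{lem:loss}
Let $\geo P$ be a convex equilateral small $n$-gon, $n\ge3$. There are $\tau$ and a code $\eps$ such that $\Delta:=nc(\tau)-L(\geo P)\ge0$ and, if $n$ is large and $\Delta\le h^{7/2}$,
\[
\tfrac h2|E(\tau,\eps)|\lesssim\Delta.
\]
If $g$ is even and $\geo P$ is axial, one can take $\tau=0$. For large $n$ and $\Delta\le h^{7/2}$, the code then satisfies $\eps_{n-1-j}=-\eps_j$.
\end{lemma}

\begin{proof}
Let $\geo Q=\geo P-\geo P$ have vertices $q_j$, sides $a_j$ of length $b$ and argument $\theta_j$, and inner normals $\nu_j$. Let $\eps$ be the code of $\geo P$.

The curve $-\nu(\theta)$ has velocity $(g+g'')e^{i\theta}$, so it bounds a convex body $I$, and $q_j-r\nu_j$ lies on the boundary of $\geo Q+rI$. These boundaries are disjoint for different $r\ge0$, and on each of them the $2n$ points are distinct and in cyclic order. Hence the rays $\{q_j-r\nu_j:r\ge0\}$ are disjoint and in cyclic order. They leave the unit disk at the vertices $w_j=q_j-r_j\nu_j$ of an inscribed zonogon. Define $\tau$ by $w_0=\gamma(\tau)$. The sides $f_j=a_j+r_j\nu_j-r_{j+1}\nu_{j+1}$ satisfy
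\begin{equation}\label{eq:split}
d_j:=\|f_j\|-b=\bigl(\|f_j\|-p(\theta_j)\cdot f_j\bigr)+p(\theta_j)\cdot(r_j\nu_j-r_{j+1}\nu_{j+1}),
\end{equation}
and both terms are nonnegative. Monotonicity of $T_b$ gives $b\le c(\tau)$, that is, $\Delta\ge0$.

Suppose $\Delta\le h^{7/2}$. Lemma~\ref{lem:equalize} gives $\sum d_j\lesssim\Delta$ and $\sum|f_j-e_j|=O(\Delta)$. So the angle between $f_j$ and $e_j$ is $O(h^{5/2})$. By \eqref{eq:cos} and \eqref{eq:split}, the angle between $f_j$ and $a_j$ is $O(h^{5/4})$. The exterior angles of $\geo Q$ are therefore $\approx h$, and \eqref{eq:push} and \eqref{eq:split} give $h\sum r_j\lesssim\Delta$. Since $\sum\eps_ja_j=0$,
\[
|E|\le\sum|e_j-f_j|+\sum|f_j-a_j|\le O(\Delta)+2\sum r_j|\nu_j|\lesssim 2\Delta/h.
\]

If $\geo P$ is axial, its sides come in pairs $a,\overline a$. So $\geo Q$ is symmetric in both axes and its bottom face consists of an even number of sides, possibly zero. The midpoint of that face is a vertex, which we label $q_0$. If $g$ is even, then $\nu_0=\nu(0)=ig(0)$, so $\tau=0$. When $\Delta\le h^{7/2}$, the zonogon $\geo Q$ is strictly convex, and $a_{n-1-j}=-\overline{a_j}$ forces $\eps_{n-1-j}=-\eps_j$.
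\end{proof}

From now on $\theta_j$ and $\nu_j$ refer to $\geo R(\tau)$. Fix $0<\eta\le1/4$. A code is \emph{$\eta$-flexible} if every angular sector of opening $\eta$ contains a vector $\eps_{j-1}\nu_j$ with $0<j<n$ and $\eps_{j-1}\ne\eps_j$. Three consecutive signs $+,-,+$ supply the vectors $\nu_j$ and $-\nu_{j+1}$. So for large $n$, prescribing $O(1/\eta)$ suitable signs ensures flexibility.

\begin{lemma}\label{lem:close}
Suppose that $|E(\tau,\eps)|\le h^{5/2}$ and that $n$ is large in terms of $\Lambda$ and $\eta$.
\begin{itemize}
\item[(a)] If $\eps$ is $\eta$-flexible, there is a convex equilateral small $n$-gon $\geo P$ with
\[
nc(\tau)-L(\geo P)\lesssim \frac{h|E|}{2\cos2\eta}.
\]
\item[(b)] If $g$ is even, $n=2m$, $\tau=0$, $\eps_{n-1-j}=-\eps_j$ for all $j$, and $\eps_{m-2}=-\eps_{m-1}$, there is an axial one with $nc(0)-L(\geo P)\lesssim h|E|/2$.
\end{itemize}
\end{lemma}

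\begin{proof}
Take numbers $r_j\ge0$, with $r_0=r_n=0$, at most two of which are nonzero, and with sum $r=O(h^{5/2})$. We look for an equilateral zonogon $\geo Q$ with vertices $q_j=\gamma(s_j')+r_j\nu_j$, $0\le j\le n$, where $s_0'=\tau$.

Given $b\in[c/2,2c]$, determine $s'_{j+1}\in[s'_j+c/4,s'_j+4c]$ successively from $\|q_{j+1}-q_j\|=b$. By \eqref{eq:cos}, the left side has partial derivatives $1+O(h^2)$ in $s'_{j+1}$ and $-1+O(h^2)$ in $s'_j$ on this range. So the solution exists, is unique and depends continuously on the data. Moreover $s'_n$ increases strictly with $b$, and $s_n'-\tau\sim nb$. Exactly one $b$ therefore gives $s_n'=\tau+\omega$. This defines $\geo Q$ as a continuous function of the $r_j$.

Let $a_j=q_{j+1}-q_j$, and apply Lemma~\ref{lem:equalize}(b) to the zonogon with vertices $\gamma(s_j')$. Its sides are $f_j=a_j+r_j\nu_j-r_{j+1}\nu_{j+1}$. At most four of the $d_j$ are nonzero, and they are $O(r)$. Hence the arguments of $f_j$ and $a_j$ are $\theta_j+O(r/h)$, and $\geo Q$ is strictly convex. Since $\nu(\theta)\cdot ie^{i\theta}=g(\theta)\approx1$, the vector $\nu_j$ points transversally into the unit disk at $\gamma(s'_j)$. Thus $\max\|q_j\|=1$.

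By \eqref{eq:cos}, $d_j=p(\theta_j)\cdot(f_j-a_j)+O(r^2/h)$, and $r^2/h=O(h^{3/2}r)$. Now \eqref{eq:push} and a second use of Lemma~\ref{lem:equalize}(b) give $nc-nb\approx hr$ and $\sum|f_j-e_j|=O(hr)$. Consequently
\begin{equation}\label{eq:close}
\sum\eps_ja_j=E+\sum_{j=1}^{n-1}(\eps_{j-1}-\eps_j)r_j\nu_j+O(hr).
\end{equation}
If this vanishes, we obtain a convex equilateral small $n$-gon of perimeter $nb$. We may assume $E\ne0$.

(a) Choose sign changes $j,k$ such that $\eps_{j-1}\nu_j$ and $\eps_{k-1}\nu_k$ lie on opposite sides of $-E$, at angles between $\eta$ and $2\eta$ from it. Without its error term, the right side of \eqref{eq:close} vanishes at a point $(r_j^0,r_k^0)$ with $r_j^0,r_k^0\asymp|E|$ and $2(r_j^0+r_k^0)\cos2\eta\lesssim|E|$. With the error term, the equation reads $(r_j,r_k)=(r_j^0,r_k^0)+O(hr/\eta)$, with a continuous right side. Brouwer's theorem on $[0,2r_j^0]\times[0,2r_k^0]$ gives a solution, and it has $r\sim r_j^0+r_k^0$.

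(b) Take either $r_m=r$ or $r_{m-1}=r_{m+1}=r/2$. By uniqueness, $q_{n-j}=\overline{q_j}$, so the left side of \eqref{eq:close} is real. So are $E$ and $\nu_m$. In the two cases the right side is $E+2\eps_{m-1}r\nu_m+O(hr)$ and $E-2\eps_{m-1}r\nu_m+O(hr)$. By the intermediate value theorem, one of these vanishes for some $r\approx|E|/2$. The sides of the resulting polygon come in conjugate pairs and none is horizontal, so it is axial.
\end{proof}

The polygon $\geo A_n$ illustrates the relation $nc-nb\approx hr$. Its two middle vertices are at distance $1-r$ with $r\sim h^3$, and its gap is asymptotic to $h^4$~\cite{ba}.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

\subsection*{The upper bound}
Choose $\tau$ with $nc(\tau)=\ub L_n$. By Lemma~\ref{lem:close}, we need a flexible code with $|E|=O(h^3)$, and with $|E|$ at most about $h^3$ when $\Lambda$ is close to $1$. We choose the signs at random. Let $\langle x\rangle$ be the distance from $x$ to $\Z$, and put
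\[
F(\xi):=\sum\langle h^{-3}\xi\cdot e_j\rangle^2\qquad(\xi\in\mathbb C).
\]
The function $\sqrt F$ is even and subadditive. The use of its level sets below follows Hal\'asz~\cite{halasz}.

\begin{lemma}\label{lem:F}
\begin{itemize}
\item[(a)] There is $\kappa_0\asymp1$ such that $F(\xi)\ge\kappa_0\min\{n^5|\xi|^2,\,n,\,1/|\xi|\}$ for $0<|\xi|\le\kappa_0$.
\item[(b)] For fixed $R$, we have $\int_{|\xi|\le R}e^{-F(\xi)/2}\,d\xi=O(n^{-5})$, with a constant depending also on $R$.
\item[(c)] Along a sequence of norms with $(\Lambda,n)\to(1,\infty)$, suppose that $\xi_n\to\xi$ and that $F(\xi_n)$ is bounded. Then $|\xi|$ is an integer.
\end{itemize}
\end{lemma}

\begin{proof}
Write $\xi\ne0$ as a positive multiple of $p(\alpha)$. Relabel the sides cyclically so that $\theta_{-1}<\alpha\le\theta_0$; this does not change $F$. Put $X_j:=h^{-3}\xi\cdot e_j$. The point $e_j/c$ lies on the curve $e^{i\theta}/g(\theta)$, whose velocity is $\nu/g^2$. So \eqref{eq:sin} gives
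\begin{equation}\label{eq:steps}
X_j-X_{j+1}\approx|\xi|h^{-2}\int_{\theta_j}^{\theta_{j+1}}\sin(\theta-\alpha)\,d\theta\qquad(0\le j\le n-2).
\end{equation}

(a) The sequence $X_j$ runs from $X_0\asymp n^2|\xi|$ to $X_n=-X_0$ in steps of size $O(X_0/n)$. Put $a:=\min\{X_0,1\}$. If $|\xi|\le\kappa/n$ with $\kappa$ a small constant, the steps are at most $a/8$. The set $\{x\in[0,X_0]:\langle x\rangle\ge a/4\}$ has measure at least $X_0/3$, so a number $\asymp n$ of the steps meet it. For these, $\langle X_j\rangle\ge a/8$. Hence $F(\xi)$ is at least a constant times $na^2\asymp\min\{n^5|\xi|^2,n\}$.

Now let $\kappa/n\le|\xi|\le\kappa'$, where $\kappa'$ is small in terms of $\kappa$, and put $J:=\lfloor\kappa'/|\xi|\rfloor$. For $1\le j\le J$, formula \eqref{eq:steps} shows that $X_j-X_{j+1}$ is $\asymp j|\xi|$ and at most $1/2$. Hence
\[
4F(\xi)\ge\sum_{j=1}^J\langle X_j-X_{j+1}\rangle^2\asymp J^3|\xi|^2\asymp1/|\xi|.
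\]

(b) It suffices to show that $\{|\xi|\le R:F(\xi)\le t\}$ has area $O(t^5n^{-5})$ for $t\ge1$. This is trivial if $4t\ge\kappa_0n$. Otherwise, cover the disk by $O(t^2)$ squares of diameter less than $\kappa_0/(4t)$. If $\xi,\xi'$ lie in the set and in one square, then $F(\xi-\xi')\le4t$, and (a) forces $n^5|\xi-\xi'|^2\le4t/\kappa_0$. So each square contributes area $O(tn^{-5})$.

(c) Assume $\xi\ne0$, apply \eqref{eq:steps} to $\xi_n$, and put $\beta_n:=(\theta_0-\alpha)/h=O(1)$. For fixed $j\ge0$,
\[
X_j-X_{j+1}=|\xi|\,(j+\beta_n+\tfrac12)+o(1),
\]
so $-X_j+2X_{j+1}-X_{j+2}\to|\xi|$. Therefore $J\langle|\xi|\rangle^2\le16\sup_nF(\xi_n)$ for every $J$, and $\langle|\xi|\rangle=0$.
\end{proof}

We detect small sums with a test function of the type used by Yudin~\cite{yudin}. Fix a rectangle $\mathcal R$ centered at $0$, with half-sides $A_1,A_2$, and a number $B>0$ with $B^2>A_1^{-2}+A_2^{-2}$. The first Dirichlet eigenvalue of $\frac12\mathcal R$ is $\pi^2(A_1^{-2}+A_2^{-2})$. So there is a real, even, smooth function $\psi$, supported in $\frac12\mathcal R$, with $\int|\nabla\psi|^2<\pi^2B^2\int\psi^2$. Put $\Psi:=(B^2+\pi^{-2}\nabla^2)(\psi*\psi)$. Then $\Psi$ is even, is supported in $\mathcal R$, and has $\Psi(0)>0$. Moreover,
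\[
\Phi(x):=\int\Psi(\xi)e^{i\pi\xi\cdot x}\,d\xi=(B^2-|x|^2)\Bigl(\int\psi(\xi)\cos(\pi\xi\cdot x)\,d\xi\Bigr)^2
\]
is positive only where $|x|<B$.

Prescribe $O(1/\eta)$ signs that make the code $\eta$-flexible, and let $E_0=O(h/\eta)$ be their contribution to $E$. Choose the other signs independently and uniformly. Then
\[
\mathbb E\,\Phi(h^{-3}E)=\int\Psi(\xi)\cos(\pi h^{-3}\xi\cdot E_0)\prod_{j\text{ free}}\cos(\pi h^{-3}\xi\cdot e_j)\,d\xi.
\]
For large $n$, the integrand is positive on $|\xi|<n^{-9/4}$, and it is at least a constant times $\Psi(0)$ on $|\xi|\le n^{-5/2}$. Let
\[
M:=\min\{F(\xi):\xi\in\mathcal R,\ |\xi|\ge n^{-9/4}\}.
\]
On the rest of $\mathcal R$ we use $|\cos\pi x|\le e^{-\langle x\rangle^2}$ and Lemma~\ref{lem:F}(b). For large $n$ this yields
\begin{equation}\label{eq:expect}
n^5\,\mathbb E\,\Phi(h^{-3}E)\ge C^{-1}\Psi(0)-Ce^{-M/2}\max|\Psi|,
\end{equation}
where $C$ depends only on $\eta$ and on upper bounds for $\Lambda,A_1,A_2$. If the right side is positive, some $\eta$-flexible code has $|E|<Bh^3$, and Lemma~\ref{lem:close}(a) gives
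\begin{equation}\label{eq:gap}
\ub L_n-\ell_n^*\lesssim\frac{B}{\cos2\eta}\cdot\frac{h^4}{2}.
\end{equation}

\emph{Fixed $\Lambda$.} Take $\eta=1/4$, $A_1=A_2=A\le\kappa_0/2$ and $B=2/A$. Obtain $\psi$ by dilating one fixed function, so that $\max|\Psi|/\Psi(0)$ does not depend on $A$. Lemma~\ref{lem:F}(a) gives $M\ge\kappa_0/(2A)$ for large $n$. So the right side of \eqref{eq:expect} is positive if $A$ is small in terms of $\Lambda$. By \eqref{eq:gap}, the number $K(\Lambda):=\limsup_n2h^{-4}G_n(\Lambda)$ is finite.

\emph{The limit $\Lambda\to1$.} Consider any sequence of norms with $(\Lambda,n)\to(1,\infty)$. Take $A_1=1-\eta$, $A_2=1/\eta$ and $B=1+2\eta$. If some subsequence has points $\xi_n\to\xi\ne0$ with $F(\xi_n)$ bounded, pass to it, and turn $\mathcal R$ so that its sides of length $2A_1$ are parallel to $\xi$. Otherwise orient $\mathcal R$ arbitrarily.

We claim that $M\to\infty$. If not, a further subsequence has points $\xi_n'\to\xi'\in\mathcal R$ with $|\xi'_n|\ge n^{-9/4}$ and $F(\xi_n')$ bounded. Lemma~\ref{lem:F}(a) gives $\xi'\ne0$, so we are in the first case. For each $k\in\Z$, subadditivity shows that $F(k\xi_n+\xi_n')$ is bounded. By Lemma~\ref{lem:F}(c), $|k\xi+\xi'|$ is an integer for every $k$.

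As in the theorem of Anning and Erd\H os~\cite{ae}, this forces $\xi'$ to be parallel to $\xi$. Indeed, the integer sequence $|k\xi+\xi'|$ would otherwise be strictly convex, so it would grow quadratically. Hence $0<|\xi'|\le1-\eta$, which contradicts $|\xi'|\in\Z$. The claim follows.

Thus every such sequence has a subsequence on which \eqref{eq:gap} holds with $B=1+2\eta$. Since $\eta$ is arbitrary, $\limsup_{\Lambda\to1}K(\Lambda)\le1$. The lower bound below gives $K(\Lambda)\ge1$.

\subsection*{The lower bound}
We first round the sides of $\geo R(0)$, and then bend the unit circle through the new vertices. The rounding is stated for any even norm, since Section~\ref{sec:axial} needs it.

\begin{lemma}\label{lem:round}
Fix $g\in\mathcal S_\Lambda$, let $\tau=0$, and let $n=2m\to\infty$. There is $\sigma\approx h^3$ with the following property. For either parity, there are vectors $e_0',\dots,e_{m-1}'$ of norm $c(0)$ such that the numbers $\re e_j'/\sigma$ are integers whose sum has that parity, and, uniformly in $k\le m$,
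\[
\re\sum_{j<k}(e_j'-e_j)=O(h^3),\qquad \im\sum_{j<k}(e_j'-e_j)=o(h^2).
\]
\end{lemma}

\begin{proof}
We have $\re e_j=c\,\phi(\theta_j)$ for the even $C^2$ function $\phi(\theta):=\cos\theta/g(\theta)$. Formula \eqref{eq:sin} with $\alpha=0$ gives
\begin{equation}\label{eq:phi}
-g^2\phi'(\theta)=\im p(\theta)\approx\sin\theta\qquad(0\le\theta\le\pi).
\end{equation}
For $0\le j<m$ we have $\theta_j\approx(j+\frac12)h$ and $\theta_j<\pi/2$. The curvature of $\Gamma$ is continuous at $\gamma(0)$. So there is $\mu\approx1$ such that $\theta_j=(j+\frac12)\mu h+o(h)$ for each fixed $j$. For such $j$, Taylor's formula gives
\[
\re e_j=\re e_0-\frac{j(j+1)}2\,\sigma_0+o(h^3),\qquad\sigma_0:=c\,|\phi''(0)|\,\mu^2h^2\approx h^3.
\]
Choose $\sigma\sim\sigma_0$ such that $\re e_0\in\sigma\Z$.

For $j<m$, let $\re z_j+D_j$ be a multiple of $\sigma$ nearest to $\re z_j$. For $j=m$, take a nearest multiple of the prescribed parity. Then $D_0=0$, $|D_j|\le\sigma$, and $D_j=o(h^3)$ for each fixed $j$. It follows that
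\begin{equation}\label{eq:D}
\max_{j\le m}\frac{|D_j|}{j+1}=o(h^3),\qquad\sum_{j\le m}\frac{|D_j|}{(j+1)^2}=o(h^3).
\end{equation}

Let $e_j'$ be the vector of norm $c$ in the upper half-plane with real part $\re e_j+D_{j+1}-D_j$. It exists because $\phi(0)-\phi(\theta_j)\asymp(j+1)^2h^2$, while $(D_{j+1}-D_j)/c=o((j+1)h^2)$ uniformly. Only the estimate for the imaginary parts remains to be proved.

The upper half of $\Gamma$ is a graph $y=f(x)$. At $x=\phi(\theta)$ it has $f'=O(1/\sin\theta)$ and $f''=O(1/\sin^3\theta)$. Hence the slopes $\lambda_j:=f'(\phi(\theta_j))$ satisfy
\[
\lambda_j=O\Bigl(\frac1{(j+1)h}\Bigr),\qquad\lambda_{j+1}-\lambda_j=O\Bigl(\frac1{(j+1)^2h}\Bigr),
\]
and
\[
\im(e_j'-e_j)=\lambda_j(D_{j+1}-D_j)+O\Bigl(\frac{D_j^2+D_{j+1}^2}{(j+1)^3h^4}\Bigr).
\]
Sum the first term by parts, and use $|D_j|=O(h^3)$ in the second. By \eqref{eq:D}, all partial sums are $o(h^2)$.
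\end{proof}

Apply the lemma to the Euclidean norm, for which $\sigma\sim h^3$ and the side length is $c_0:=2\sin(h/2)$. Let $e_j'$ be the vectors of odd parity and $e_j''$ those of even parity. Let $\geo R'$ be the zonogon whose first $n$ sides are
\[
e_0',\dots,e_{m-1}',\ -\overline{e_{m-1}''},\dots,-\overline{e_0''}.
\]
The real part of every signed sum of these sides is an odd multiple of $\sigma$. So every signed sum has modulus at least $\sigma$.

The vertices $z_j'$ of $\geo R'$ lie within some $\rho=o(h^2)$ of the points $-ie^{ijh}$, and we may assume $\rho\ge h^3$. Since $n$ is even, their arguments $\alpha_j$ are within $o(h)$ of the multiples of $h$. The arguments of the sides are within $o(h)$ of the odd multiples of $h/2$.

Fix a smooth even function $\chi\colon\mathbb R\to[0,1]$ that equals $1$ on $[-\frac18,\frac18]$ and vanishes outside $[-\frac14,\frac14]$. Put $\lambda:=h\sqrt\rho$, so that $\rho=o(\lambda)$ and $\lambda=o(h^2)$. Define $g_n$ by
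\[
-\log g_n(\theta):=\sum_{j\in\Z}\left[\chi\Bigl(\frac{\theta-\alpha_j}h\Bigr)\log|z_j'|+\lambda\,\chi\Bigl(\frac{4(\theta-\alpha_j)}h\Bigr)\right].
\]
Then $g_n\to1$ in $C^2$, so $g_n\in\mathcal N_{\Lambda_n}$ with $\Lambda_n\to1$. We now work in the norm $g_n$.

For $|t|\le h/8$, the zonogon $\geo R'_t:=e^{\lambda\chi(4t/h)+it}\,\geo R'$ is inscribed in the unit circle. Its sides point in directions where $g_n=1$, so it is equilateral. Taking $t=0$ gives $\ub L_n(g_n)\ge e^\lambda nc_0$.

Let $\geo P$ be any convex equilateral small $n$-gon, and take $\tau$ and $\eps$ from Lemma~\ref{lem:loss}. There are two cases.
\begin{itemize}
\item Some vertex of $\geo R(\tau)$ has argument within $h/8$ of some $\alpha_j$. By uniqueness, $\geo R(\tau)$ is one of the $\geo R_t'$ up to labeling, so $|E|\ge\sigma$. Lemma~\ref{lem:loss} gives $\ub L_n-L(\geo P)\ge\Delta\ge(1-o(1))h^4/2$.
\item No vertex has such an argument. Then all vertices of $\geo R(\tau)$ have modulus at most $1+O(\rho)$. Also $g_n\le1+O(\rho)$ everywhere. The regular $2n$-gon has the largest Euclidean perimeter among convex $2n$-gons in a disk, so $L(\geo P)\le nc(\tau)\le nc_0+O(\rho)$. Hence $\ub L_n-L(\geo P)\ge\lambda\ge h^{5/2}$.
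\end{itemize}
In both cases the gap is at least $(1-o(1))h^4/2$. Since $g_n\in\mathcal N_\Lambda$ for every fixed $\Lambda>1$ and all large even $n$, Theorem~\ref{thm:main} follows.\qed

\section{Proof of Theorem~\ref{thm:axial}}\label{sec:axial}
Throughout this section $\tau=0$, $n=2m=2^s$ and $\Lambda\le2$.

\subsection*{Part (a)}
For $0\le k<n/4$, formula \eqref{eq:phi} gives
\[
v_k:=\re(e_{2k}-e_{2k+1})\approx h^2\sin((2k+1)h).
\]
If $\Lambda$ is close to $1$ and $n$ is large, then $v_{k+1}\le2v_k$ for $k\ge4$. Give signs to $v_{n/4-1},\dots,v_5,v_4$ in this order, each time opposite to the sign of the current sum. By induction, the sum has modulus at most $v_k$ once $v_k$ has been used. So it ends with modulus at most $v_4\approx9h^3$.

The numbers $\pm1\pm3\pm5\pm7$ include all even integers from $-10$ to $10$. Hence $v_0,\dots,v_3$ can be given signs for which $|\sum_k\pm v_k|\le(1+o(1))h^3$ as $(\Lambda,n)\to(1,\infty)$.

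Let $\eps_{2k}=-\eps_{2k+1}$ be the sign given to $v_k$, and put $\eps_{n-1-j}=-\eps_j$. Then $E=2\sum_k\pm v_k$. Lemma~\ref{lem:close}(b) yields $\ub L_n^{a}-\ell_n^{a}\le(1+o(1))h^4$ as $(\Lambda,n)\to(1,\infty)$, which proves (a).

\subsection*{Part (b)}
Let $U_N$ be the set of $g\in\mathcal S_\Lambda$ with $\ub L_n^{a}(g)-\ell_n^{a}(g)>(1-\delta)h^4$ for some $n=2^s\ge N$. For fixed $n$, the function $\ub L_n^{a}$ is continuous in $g$, and $\ell_n^{a}$ is upper semicontinuous by compactness. So $U_N$ is open. Since $\mathcal S_\Lambda$ is open in a Banach space, Baire's theorem reduces (b) to showing that each $U_N$ is dense.

Nonconstant trigonometric polynomials are dense in $\mathcal S_\Lambda$. Fix one, $g$, and take $\sigma$ and the vectors $e_j'$ of odd parity from Lemma~\ref{lem:round}. We will construct even norms $\tilde g_n\to g$ in $C^2$ such that the first $m$ sides of the zonogon $\geo R(0)$ of $\tilde g_n$ have real parts $\re e_j'$.

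This suffices. In the norm $\tilde g_n$, a code with $\eps_{n-1-j}=-\eps_j$ has $E=2\sum_{j<m}\eps_j\re e_j'$, which is an odd multiple of $2\sigma$. Lemma~\ref{lem:loss} then gives $h^4\approx h\sigma\lesssim\ub L_n^{a}(\tilde g_n)-\ell_n^{a}(\tilde g_n)$. If $\Lambda$ is close enough to $1$, it follows that $\tilde g_n\in U_N$ for large $n$.

The new difficulty is that a side of $\geo R(0)$ may point almost in the direction of a vertex. Bending the unit circle at that vertex changes the length of the side. We first show that this is rare, and then correct for it by a fixed point argument.

\medskip
\emph{Few sides are affected.} Let $\kappa>0$ be a small absolute constant, to be fixed below, and put $\alpha_k:=\arg z_k$. Call an index $0\le j<m$ \emph{exposed} if $|\theta_j-\alpha_k|\le2\kappa h$ for some $k$. We claim that only $O(\kappa n)$ indices are exposed, if $\Lambda$ is close to $1$ in terms of $\kappa$ and $n$ is large in terms of $g$.

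Define the analytic function $\varphi$ by $\gamma'(s)=\gamma(\varphi(s))$. Since $\varphi'\approx1$, we may assume $|\varphi'-1|\le\kappa$. Suppose that $\varphi'\equiv1$. Comparing Fourier coefficients in $\gamma'(s)=\gamma(s+\varphi(0))$ shows that $\gamma$ is a combination of $e^{is}$ and $e^{-is}$. Then $\Gamma$ is an ellipse and $g^2$ has degree at most $2$, whereas $g$ has degree at least $2$. This contradiction shows that $\varphi'-1$ has finitely many zeros in $[0,\omega/2]$.

Write $e_j=c\,\gamma(t_j)$. We have $s_j=j\omega/n+O(h^2)$, and hence $t_j=\varphi((j+\frac12)\omega/n)+o(h)$ uniformly. So the numbers $y_j:=nt_j/\omega-j$ satisfy
\[
y_{j+1}-y_j=\varphi'(j\omega/n)-1+o(1),
\]
and $\langle y_j\rangle\le3\kappa$ when $j$ is exposed.

Apart from a set of length at most $\kappa$, the interval $[0,\omega/2]$ splits into finitely many closed intervals on which $\varphi'-1$ does not vanish and varies by a factor less than $2$. While $j\omega/n$ crosses one of them, $y_j$ moves monotonically, in comparable steps of size at most $2\kappa$. The number of integers that it passes tends to infinity with $n$. So the proportion of these $j$ with $\langle y_j\rangle\le3\kappa$ is $O(\kappa)$. This proves the claim.

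\medskip
\emph{The fixed point.} Let $D_j:=\re\sum_{k<j}(e_k'-e_k)=O(h^3)$. By Lemma~\ref{lem:round}, we can choose $\rho=o(h^2)$ with
\[
\rho\ge h^{5/2},\qquad\Bigl|\sum_{k=j}^{m-1}(e_k'-e_k)\Bigr|\le\frac\rho2\quad(0\le j<m).
\]
For $Y=(Y_0,\dots,Y_{m-1})\in[-\rho,\rho]^m$ and $Y_m:=0$, put $\zeta_j:=z_j+D_j+iY_j$ for $0\le j\le m$. The points $\zeta_0$ and $\zeta_m$ lie on the axes, and we define the other $\zeta_j$ by reflection in the axes. With $\|\cdot\|$ still denoting the norm $g$, let
\[
g_Y(\theta):=g(\theta)\Bigl[1+\sum_{k\in\Z}\bigl(\|\zeta_k\|^{-1}-1\bigr)\,\chi\Bigl(\frac{\theta-\alpha_k}{4\kappa h}\Bigr)\Bigr].
\]
The bumps have disjoint supports, and $\arg\zeta_k=\alpha_k+o(h^2)$. So all $\zeta_k$ lie on the unit circle of $g_Y$. Also $g_Y$ is even and tends to $g$ in $C^2$, uniformly in $Y$.

For $0\le j<m$, the side $\zeta_{j+1}-\zeta_j$ has argument $\theta_j+o(h)$. Let $1+\beta_j$ be the value of $g/g_Y$ at this argument. Then $\beta_j=0$ unless $j$ is exposed. If $|\theta_j-\alpha_k|\le2\kappa h$, then \eqref{eq:phi} and $\theta_j\asymp(j+1)h$ give
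\[
\|\zeta_k\|-1=p(\alpha_k)\cdot(\zeta_k-z_k)+O(\rho^2)=O(h^3+\rho\sin\theta_j),
\]
and the same bound holds for $\beta_j$.

Let $e_j^*$ be the vector in the upper half-plane with $\re e_j^*=\re e_j'$ and $\|e_j^*\|=(1+\beta_j)c$. Within distance $o(h^2)$ of $e_j$, the vertical derivative of the norm is $\asymp\sin\theta_j$, by \eqref{eq:phi}. So $e_j^*$ exists and depends continuously on $Y$. It equals $e_j'$ unless $j$ is exposed, and
\[
|e_j^*-e_j'|=O\Bigl(\frac{h|\beta_j|}{\sin\theta_j}\Bigr)=O\Bigl(\frac{h^3}{j+1}+h\rho\Bigr).
\]
Summing over the exposed indices gives $\sum_{j<m}|e_j^*-e_j'|=O(h^3\log n+\kappa\rho)$, with an absolute constant. Fix $\kappa$ so small that this is at most $\rho/2$ for large $n$. Then
\[
Y_j^*:=-\im\sum_{k=j}^{m-1}(e_k^*-e_k)
\]
defines a continuous map $Y\mapsto Y^*$ of $[-\rho,\rho]^m$ into itself. By Brouwer's theorem it has a fixed point.

At the fixed point, $\zeta_{j+1}-\zeta_j=e_j^*$, and this vector has length $\|e_j^*\|/(1+\beta_j)=c$ in the norm $g_Y$. So the $\zeta_j$ are the vertices of the zonogon $\geo R(0)$ of $\tilde g_n:=g_Y$, and its sides have the required real parts. Theorem~\ref{thm:axial} follows.\qed

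\section{Improved Euclidean polygons}\label{sec:euclid}
In the Euclidean plane the sides of $\geo R(0)$ form a geometric progression, so suitable signed sums factor. Xue, Lian, Wang and Zhang~\cite{xue} used such a product of sines for polygons with unequal sides. Lemma~\ref{lem:close} carries their idea over to equilateral polygons.

\begin{proposition}\label{prop:euclid}
For the Euclidean norm and $n=2^s$,
\[
2n\sin\frac\pi{2n}-\ell_n^*=O\bigl(\pi^s2^{-s(s+5)/2}\bigr).
\]
\end{proposition}

\begin{proof}
Take the Thue--Morse code, defined by $\sum\eps_jx^j=\prod_{k=0}^{s-1}(1-x^{2^k})$. It changes sign at every odd index, so it is $\frac14$-flexible for large $n$. Since $e_j=2\sin(h/2)\,e^{i(j+1/2)h}$,
\[
|E|\le h\prod_{k=0}^{s-1}\bigl|1-e^{i2^kh}\bigr|\le h\prod_{k=0}^{s-1}2^kh=h\,\pi^s2^{-s(s+1)/2}.
\]
The result follows from Lemma~\ref{lem:close}(a).
\end{proof}

\section{Conclusion}\label{sec:conclusion}
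Pinched curvature of the unit circle is enough to bring convex equilateral small $n$-gons within $O(1/n^4)$ of Reinhardt's bound. For even $n$, no better order holds uniformly on any $C^2$-neighborhood of the Euclidean norm. As the neighborhood shrinks, the best constant tends to $\pi^4/2$. For axial polygons with $n=2^s$ in even norms it tends to $\pi^4$, the value obtained by Bingane and Audet. An estimate that goes beyond these values, such as Proposition~\ref{prop:euclid}, cannot hold uniformly on such a neighborhood.

We have not proved the lower bound of Theorem~\ref{thm:main} for odd $n$. We also do not know how slowly $\ub L_n(g)-\ell_n^*(g)$ can decrease for one fixed $g\in\mathcal N_\Lambda$ when no symmetry is imposed on the polygons.

\begin{thebibliography}{99}
\bibitem{reinhardt} K.~Reinhardt, ``Extremale Polygone gegebenen Durchmessers,'' \emph{Jahresber. Deutsch. Math.-Verein.}, vol.~31, pp.~251--270, 1922.
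\bibitem{vincze} S.~Vincze, ``On a geometrical extremum problem,'' \emph{Acta Sci. Math. (Szeged)}, vol.~12, pp.~136--142, 1950.
\bibitem{datta} B.~Datta, ``A discrete isoperimetric problem,'' \emph{Geom. Dedicata}, vol.~64, pp.~55--68, 1997.
\bibitem{ahmp} C.~Audet, P.~Hansen, F.~Messine, and S.~Perron, ``The minimum diameter octagon with unit-length sides: Vincze's wife's octagon is suboptimal,'' \emph{J. Combin. Theory Ser. A}, vol.~108, pp.~63--75, 2004.
\bibitem{mossinghoff} M.~J. Mossinghoff, ``An isodiametric problem for equilateral polygons,'' \emph{Contemp. Math.}, vol.~457, pp.~237--252, 2008.
\bibitem{ba} C.~Bingane and C.~Audet, ``Tight bounds on the maximal perimeter of convex equilateral small polygons,'' \emph{Arch. Math.}, 2022. arXiv:2105.10618.
\bibitem{ayala} J.~Ayala Hoffmann and T.~Ayala Coppola, ``First order geometry of equilateral small polygons,'' arXiv:2611.23066, 2026.
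\bibitem{bingane} C.~Bingane, ``Maximal perimeter and maximal width of a convex small polygon,'' arXiv:2106.11831, 2021.
\bibitem{xue} F.~Xue, Y.~Lian, J.~Wang, and Y.~Zhang, ``A note on the maximal perimeter and maximal width of a convex small polygon,'' arXiv:2108.13284, 2021.
\bibitem{mp} B.~Mulansky and A.~Potschka, ``A zonogon approach for computing small polygons of maximum perimeter,'' arXiv:2404.01841, 2024.
\bibitem{gl} J.~Guo and Y.~Luo, ``Reinhardt's maximum-perimeter polygon problem for $n=16$, $32$, and $64$,'' arXiv:2608.08001, 2026.
\bibitem{msw} H.~Martini, K.~J. Swanepoel, and G.~Weiss, ``The geometry of Minkowski spaces -- a survey. Part~I,'' \emph{Expo. Math.}, vol.~19, pp.~97--142, 2001.
\bibitem{halasz} G.~Hal\'asz, ``Estimates for the concentration function of combinatorial number theory and probability,'' \emph{Period. Math. Hungar.}, vol.~8, pp.~197--211, 1977.
\bibitem{yudin} V.~A. Yudin, ``Packings of balls in Euclidean space, and extremal problems for trigonometric polynomials,'' \emph{Diskret. Mat.}, vol.~1, 1989.
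\bibitem{ae} N.~H. Anning and P.~Erd\H os, ``Integral distances,'' \emph{Bull. Amer. Math. Soc.}, vol.~51, pp.~598--600, 1945.
\end{thebibliography}

\end{document}
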